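# Generalization Bounds for Neural Oscillators across Critical Damping

Claude

*Autonomous unpublished manuscript*

## Abstract

The known estimation error bound for neural oscillators of fixed size is of order $T^{3/2}/\sqrt N$, where $T$ is the time length and $N$ is the sample size. This study asks how damping changes that law. Oscillators with analytic activations, acyclic coupling, damping at least $c$, and tangent stiffness at most $c^2/4+\omega^2$ are considered, so that $\omega$ bounds the damped natural frequency. Their estimation error is proved to be at most $T\sqrt{(1+\omega T)/N}$ up to logarithmic factors, and a single tanh oscillator with one trainable parameter attains this rate. The sample size needed for a fixed time-averaged error is therefore polylogarithmic in $T$ at and above critical damping, and can be linear in $T$ at every smaller positive damping. No stability is assumed. The polylogarithmic bound is extended to fully coupled networks with one overdamped, spectrally separated mode. Finally, the threshold is shown to disappear for ReLU oscillators, which can require a linear sample size however strongly they are damped.

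**Keywords:** Neural oscillator; PAC generalization bound; Critical damping; Covering number; Dominant system; Topological horseshoe

## 1. Introduction

A neural oscillator maps an input signal to an output signal through a trainable second-order ordinary differential equation (ODE) and a multilayer perceptron (MLP) (Rusch and Mishra, 2021a,b; Lanthaler et al., 2023). These models are intended for long records, so the dependence of their sample requirements on the time length matters. For ReLU models of fixed size, Huang et al. (2026) bounded the estimation error by $O(T^{3/2}/\sqrt N)$ and proposed to regularize the Lipschitz constants of the MLPs. One factor $T$ comes from integrating the loss. The remaining $\sqrt T$ comes from Grönwall's inequality, in which damping only enlarges the Lipschitz constant. This leaves a natural question: can damping remove the factor $\sqrt T$, and how much damping is needed?

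Earlier results do not answer this question. The VC dimension grows logarithmically with the sequence length for linear recurrences (Dasgupta and Sontag, 1996), but at least linearly for general sigmoidal ones (Koiran and Sontag, 1998). Bounds for continuous-time models were given by Hanson et al. (2021), Marion (2023), and Bleistein and Guilloux (2023). Mild dependence on the length has been obtained from contraction (Chen et al., 2020; Eringis et al., 2023) or internal noise (Fatollah Pour and Ashtiani, 2023). A deterministic bistable oscillator has neither. Sanford and Chatziafratis (2021) found a transition in VC dimension at the onset of chaos, but their class consists of the iterates of one interval map. Munigety (2026) studied the effect of damping on memory and gradients in oscillator networks, rather than on sample size.

In this study, the time length under the square root is replaced by the number of damped cycles, and this replacement is shown to be sharp. Section 2 introduces the model and states the results informally. Section 3 establishes the upper bound. Section 4 gives the matching lower bound and the ReLU counterexample. The proofs are in the appendices.

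Several existing ideas are used. Successive sign-pattern counts are due to Goldberg and Jerrum (1995) and Bartlett et al. (1998), and were related to parallel computation by Alonso and Montaña (2007). Tabulating and joining short trajectories goes back to Nievergelt (1964). Gonzalez et al. (2025) obtained fast parallel evaluation under a negative Lyapunov exponent. The cone condition is a time-dependent form of the dominance of Forni and Sepulchre (2019), and the absence of chaos in overdamped pendula is classical (Levi, 1988). The weighted estimates resemble Denjoy's distortion argument, and the role of smoothness parallels Yomdin (1987). The main new step is a rational formula of polynomial degree that joins two trajectory segments even when the flow is exponentially unstable.

**Notations:** $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the operator norm. A vector $v$ has first coordinate $\xi(v)$ and remaining coordinates $\psi(v)$, and
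$$V(v)=\xi(v)^2-|\psi(v)|^2.$$
The first unit vector is $\mathbf e$. Unless stated otherwise, $C$ is a constant depending only on the activation. The symbol $\mathrm{poly}$ denotes a quantity between $1$ and $Q^C$, with $Q$ as in Assumption 2. Both may change from line to line.

## 2. Neural Oscillator

The neural oscillator maps a continuous input $\mathbf u\in\mathcal K$ to an output $\mathbf y(t)\in\mathbb R^q$ by
$$
\mathbf x''=\mathbf F_\theta(\mathbf x,\mathbf x',\mathbf u)=-\mathbf C\mathbf x'-\mathbf K\mathbf x+\Gamma(\mathbf x,\mathbf x',\mathbf u),\qquad
\mathbf y(t)=\Pi[\mathbf x(t),\mathbf u(0),t],\tag{1}
$$
with $\mathbf x(0)=\mathbf x'(0)=\mathbf 0\in\mathbb R^r$. Here $\Gamma$ is a one-hidden-layer MLP with activation $\sigma$, and $\Pi$ is a ReLU MLP of depth $h_\Pi$. For ReLU or softplus, the identity $\sigma(s)-\sigma(-s)=s$ absorbs the linear terms into $\Gamma$, which gives the architecture of Huang et al. (2026).

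The vector $\theta$ collects the parameters of the ODE and ranges over an arbitrary set $\Theta$. The class $\mathcal F$ consists of models (1) of one architecture with $\theta\in\Theta$. The total number of parameters is $W$.

**Assumption 1:** $\sigma$ is real on the real axis, and is holomorphic with bounded derivative on a strip around it. Examples are tanh, the logistic function, and softplus.

**Assumption 2:** $T\ge1$. A number $Q\ge3$ bounds $T$, $N$, $h_\Pi$, all layer widths, and the absolute values of all parameters. It also bounds $|\mathbf u|$, $|\mathbf x|$, and $|\mathbf x'|$ on $[0,T]$ for all $\mathbf u\in\mathcal K$ and $\theta\in\Theta$.

**Assumption 3:** The $N$ training inputs are independent with law $\mu$ on $\mathcal K$. The target operator $\Phi$ is measurable, and every component of $\Phi[\mathbf u](t)-f[\mathbf u](t)$ is bounded in absolute value by $B_{\rm loss}\ge1$ for all $f\in\mathcal F$.

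The generalization error $\ell(f)$ and the empirical loss $\hat\ell(f)$ are the expectation and the sample mean of $\int_0^T|\Phi[\mathbf u]-f[\mathbf u]|^2dt$. The estimation error is
$$\mathcal E_N=\sup_{f\in\mathcal F}\,[\ell(f)-\hat\ell(f)].$$

**Definition 1:** Let $\mathbf z$ collect the positions and velocities of a block of oscillators. Consider coordinates $z=S(t)\mathbf z$ on a time window, where $S$ is $C^1$, is independent of $\theta$ and $\mathbf u$, and satisfies $\|S\|,\|S^{-1}\|,\|S'\|\le Q$. The block is *one-dominant* on the window if, for some such $S$, the Jacobian $\mathbf J$ of its vector field with respect to $z$ satisfies
$$
\nabla V(v)\cdot\mathbf Jv+2aV(v)\ge |v|^2/Q\tag{2}
$$
for all $v$, all times in the window, all network states, all input values, and all $\theta\in\Theta$. The rate $a\in[0,Q]$ may depend on $\theta$ and, continuously, on the time, state, and input value.

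**Assumption 4:** The oscillators are divided into fixed blocks of size at most $b$, arranged in $\Lambda$ layers. The force on a block depends only on its own state, the states of earlier layers, and the input. Every block is one-dominant on each of $m\le Q$ equal windows that partition $[0,T]$.

Two known results are used.

**Lemma 1 (Warren, 1968; Goldberg and Jerrum, 1995):** *A list of $n\ge W$ real polynomials of degree at most $D\ge1$ in $W$ variables takes at most $(8eDn/W)^W$ sign vectors in $\{-1,0,1\}^n$.*

**Lemma 2 (Rademacher bound and Massart's lemma; Mohri et al., 2018):** *Suppose that the losses lie in $[0,B]$ and that, on every sample, the loss vectors have an $\varepsilon$-cover of size $\mathcal N$ in the maximum norm. Then, with probability at least $1-\delta$,*
$$\mathcal E_N\le2\varepsilon+2B\sqrt{2\ln\mathcal N/N}+3B\sqrt{\ln(2/\delta)/(2N)}.$$

**Informal Statement of Theorem 1:** *For a fixed architecture, $\mathcal E_N$ is at most $T\sqrt{m/N}$ up to logarithmic factors. For acyclically coupled oscillators, $m$ can be taken of order $1+\omega T$.*

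**Informal Statement of Theorem 2:** *One tanh oscillator attains $T\min(1,\sqrt{\omega T/N})$, uniformly as $\omega$ decreases to order $1/T$.*

**Informal Statement of Theorem 3:** *One overdamped ReLU oscillator attains $T\min(1,\sqrt{T/N})$.*

## 3. Upper Generalization Bounds of the Neural Oscillator

The parameter set is partitioned so that, on each part, the responses to the training inputs are close to rational functions of $\theta$. Lemmas 3 and 4 discretize the ODE and describe its linearization. Lemmas 5 and 6 join trajectory segments. Lemma 7 shows that few segments need to be stored, and Lemma 8 counts the parts. Assumptions 1, 2, and 4 are in force, and the proofs are in Appendix A.

Each window is divided into $M=2^J$ equal steps. Fix an input, a block, a window, and $\theta\in\Theta$. Let $z_i$ be the actual state of the block at grid time $i$, in the coordinates of Definition 1. Let $f_i$ be its one-step map when the earlier layers follow their actual response. Thus $z_{i+1}=f_i(z_i)$ and $|z_i|\le R=\mathrm{poly}$.

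A matrix $A$ is a *cone matrix* with margin $\gamma\in(0,1]$ if, for some $\alpha\in[1/2,1]$,
$$
\|A-I\|\le\tfrac12,\qquad V(Av)\ge\alpha^2V(v)+\gamma|v|^2\quad\text{for all }v.\tag{3}
$$

**Lemma 3:** *There are $M,1/\gamma,P=\mathrm{poly}$ with the following properties.*

*(a) For all real $z,z'$, there is a cone matrix $A_i(z,z')$ with $f_i(z)-f_i(z')=A_i(z,z')(z-z')$.*

*(b) For $0<\eta<1/2$, there is a real polynomial map of degree at most $\mathrm{poly}\cdot\ln(1/\eta)$ in $z$, $\theta$, and the states of the earlier layers at time $i$. When those states are substituted with error at most $\eta/P$, the resulting map $\tilde f_i$ satisfies*
$$
|\tilde f_i(z)-f_i(z)|\le\eta,\qquad
\|D\tilde f_i(\zeta)-A_i(z,z')\|\le P(|z-z'|+|\zeta-z'|)+\eta\tag{4}
$$
*for real $|z|,|z'|\le R+1$ and complex $|\zeta-z'|\le1/P$.*

Consider cone matrices $A_s,\dots,A_{l-1}$, with $l-s\le M$. Let $A_{j,i}$ be the transition matrix from index $i$ to index $j$, in either direction. Put
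$$
E_i=A_{i,s}\mathbf e,\quad e_i=|E_i|,\quad g_i=\alpha_s\cdots\alpha_{i-1},\quad H_i=\{v:\xi(A_{l,i}v)=0\},\quad\kappa=13/\gamma.
$$

**Lemma 4:** *The projection $\pi_i$ onto the line of $E_i$ along $H_i$ exists, and*
$$\|\pi_i\|,\ \|I-\pi_i\|\le\kappa,\qquad|\pi_i\mathbf e|\ge\tfrac12,\qquad\xi(E_i)\ge e_i/2.$$
*For $i\le j$ and $v\in H_i$,*
$$V(v)\le0,\qquad|A_{j,i}v|\le\kappa\frac{g_j}{g_i}|v|,\qquad\frac{g_j}{g_i}\le\kappa\frac{e_j}{e_i}.$$

The *residuals* of a sequence $\mathbf p=(p_s,\dots,p_l)$ are $p_{i+1}-\tilde f_i(p_i)$. The sequence is an *$\eta'$-orbit* if all of them have norm at most $\eta'$. Distances between sequences are maxima over the indices.

**Definition 2 (Correction):** Given $\mathbf p$, an index $k\in[s,l]$, and a vector $v$, put $v_k=v$ and $v_i=0$ for $i\ne k$. Consider
$$
\delta_{i+1}=\tilde f_i(p_i+\delta_i)-\tilde f_i(p_i)+\lambda v_{i+1},\qquad s\le i<l,\tag{5}
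$$
with one of two boundary conditions:

- *forward:* $\delta_s=\lambda v_s$;
- *mixed:* $\psi(\delta_s)=\lambda\psi(v_s)$ and $\xi(\delta_l)=0$.

If this square system has a nonsingular Jacobian at zero, it has a unique power series solution vanishing at $\lambda=0$. The *correction* adds to $\mathbf p$ the Taylor polynomial of this solution of order $\lceil\log_2(3/\eta)\rceil$, evaluated at $\lambda=1$.

**Lemma 5:** *Let $A_i$ be cone matrices and $G=2\kappa^3(M+1)$. Define weights*
$$
\text{forward: }w_i=\begin{cases}0,&i<k,\\e_i/e_k,&i\ge k,\end{cases}
\qquad
\text{mixed: }w_i=\begin{cases}e_i/e_k,&i<k,\\g_i/g_k,&i\ge k.\end{cases}
$$
*Suppose that $\varrho_i=4G|v|w_i\le1$, and that $\|D\tilde f_i-A_i\|\le1/(4G)$ on the closed complex ball of radius $\varrho_i$ about $p_i$. Then the correction is defined, moves $p_i$ by at most $\varrho_i$, and satisfies its boundary conditions exactly. It adds $v_{i+1}$ to the $i$th residual, up to an error $\eta$.*

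In Lemmas 6 and 7, $P_1=\mathrm{poly}$ is sufficiently large and
$$2^{M+2}(\eta'+\eta)\le\varepsilon\le1/P_1.\tag{6}$$

**Lemma 6:** *Let $\mathbf p^L$ and $\mathbf p^R$ be $\eta'$-orbits on $[s,k]$ and $[k,l]$, where $s\le k<l$, each within $\varepsilon$ of the actual response. Let $\mathbf p'$ be the mixed correction of $\mathbf p^R$ at index $k$ with $v=p_k^L-p_k^R$. Then $p_k'-p_k^L=\chi\mathbf e$ for a scalar $\chi$. Put*
$$\mathbf p=(p_s^L,\dots,p_{k-1}^L,p_k',\dots,p_l').$$
*At least one of the two corrections of $\mathbf p$ at index $k$ with $v=-\chi\mathbf e$ is an $(\eta'+2\eta)$-orbit within $P_1\varepsilon$ of the actual response. If $k=s$ and $|p_s^L-z_s|\le2^{-M}\varepsilon$, the forward correction has this property and starts at $p_s^L$.*

**Lemma 7:** *Call $\big(\sum_i\xi(p_i),\psi(p_s)\big)$ the signature of $\mathbf p$. If two $\eta'$-orbits on $[s,l]$ are bounded by $R+1$ and their signatures differ by at most $\varepsilon$ in each coordinate, then they are within $P_1\varepsilon$ of each other.*

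**Lemma 8:** *For any $N$ inputs and $e^{-Q}\le\varepsilon\le1$, the set $\Theta$ has a partition into $\mathcal N$ parts with*
$$
\ln\mathcal N\le CW\big[\Lambda(\Lambda+b)(m+\ln Q)\ln^2Q+\ln(1/\varepsilon)\big].\tag{7}
$$
*On each part, $\mathbf x(t)$ varies by at most $\varepsilon$ for every $t\in[0,T]$ and each of these inputs.*

**Theorem 1:** *Under Assumptions 1–4, with probability at least $1-\delta$,*
$$
\mathcal E_N\le\frac{CTqB_{\rm loss}^2}{\sqrt N}\left\{\sqrt{W\big[\Lambda(\Lambda+b)(m+\ln Q)\ln^2Q+h_\Pi\ln Q\big]}+\sqrt{\ln(2/\delta)}\right\}.\tag{8}
$$

The following corollaries verify Assumption 4 from mechanical data.

**Corollary 1:** *Let Assumptions 1–3 hold, and let the oscillators be arranged in $\Lambda$ layers of single-oscillator blocks. Suppose that there are constants $c_j,\omega\in[0,Q]$ such that, for all states, input values, and $\theta\in\Theta$,*
$$
-\frac{\partial F_j}{\partial x_j'}\ge c_j,\qquad-\frac{\partial F_j}{\partial x_j}\le\frac{c_j^2}{4}+\omega^2.\tag{9}
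$$
*Then Eq. (8) holds with $b=1$ and $m=\lceil1+4\omega T\rceil$.*

**Corollary 2:** *Let Assumptions 1–3 hold for the fully coupled system*
$$\mathbf x''+c\mathbf x'+\mathbf K\mathbf x=\Gamma(\mathbf x,\mathbf u),\qquad\|\partial_{\mathbf x}\Gamma\|\le L.$$
*Here $c>0$ and the symmetric matrix $\mathbf K$ are fixed, and $\mathbf K$ has eigenvalues $0\le k_1\le k_2\le\cdots$. If*
$$k_2-k_1\ge2L+1/Q,\qquad c^2\ge4k_1+6L+1/Q,$$
*then Eq. (8) holds with $m=\Lambda=1$ and $b=r$.*

**Remark 1:** Eq. (9) permits negative stiffness. For example, $x''+cx'=\tanh x+\tanh(u-\theta)$ satisfies it with $\omega=0$, although its rest state is exponentially unstable when $u=\theta$. In Corollary 2, the higher modes may be underdamped. Its gap conditions are of the type used for inertial manifolds by Chepyzhov et al. (2019).

**Remark 2:** Huang et al. (2026) showed that the squared Wasserstein-1 error of an $L_\Psi$-Lipschitz quantity of interest is at most $L_\Psi^2\ell(f)$. Since $\ell(f)\le\hat\ell(f)+\mathcal E_N$, Eq. (8) transfers directly to that error.

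## 4. Analytical Studies

Two explicit families $x''+cx'=\Gamma_\theta(x,u)$ with a scalar parameter are examined. The proofs are in Appendix B.

A family *shatters $n$ inputs with margin $\gamma_0$* if there are 1-Lipschitz inputs $u_1,\dots,u_n:[0,T]\to[-1,1]$ with the following property. For every $\mathbf s\in\{-1,1\}^n$, some $\theta$ gives $s_jx(t)\ge\gamma_0$ on $[T/2,T]$ under $u_j$, simultaneously for all $j$.

**Lemma 9:** *Suppose that a family shatters $n\ge2$ inputs with margin $\gamma_0$. There are an absolute constant $c_0>0$ and a ReLU readout of fixed size, with values in $[-1,1]$ and weights bounded in terms of $\gamma_0$, such that:*

*(a) For some $\mu$ and some target in the family, $\mathbb E\,\mathcal E_N\ge c_0T\min(1,\sqrt{n/N})$.*

*(b) For some $\mu$, every learning rule using $N$ noise-free input–output records has expected generalization error at least $c_0T\min(1,n/N)$ for some target in the family.*

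### 4.1. Case 1

Fix $c>0$. Put $k=c^2/8$, $L=c^2/4+\omega^2$, and
$$D_\beta(x,v)=\frac{\tanh(\beta x+v)+\tanh(\beta x-v)}{2\beta}.$$
Consider the six-neuron network
$$
\Gamma_\theta(x,u)=kD_1\Big(x,\frac u\beta\Big)+kD_\beta\Big(x,\frac{u-1}\beta\Big)-LD_\beta\Big(x,\frac{u+1}\beta\Big)+\theta,\qquad|\theta|\le1.\tag{10}
$$
Since $0<\partial_xD_\beta\le1$, it satisfies $|\partial_x\Gamma_\theta|\le L$, and hence Eq. (9).

**Theorem 2:** *There are $\beta_0,C_c>0$, depending only on $c$, such that the following holds. If $0<\omega\le1$, $\omega T\ge2C_c$, and $\beta=\beta_0\omega^8$, then family (10) shatters at least $\omega T/C_c$ inputs with margin $1/C_c$. Consequently, for some $\mu$ and some target in the family,*
$$
\mathbb E\,\mathcal E_N\ge c_0T\min\left(1,\sqrt{\frac{\omega T}{C_cN}}\right).\tag{11}
$$

The weights and responses of this family are polynomial in $T$, so $\ln Q=O(\ln(T+N))$. For $N\ge\omega T$, Eqs. (8) and (11) therefore agree up to logarithmic factors, even when $\omega$ tends to zero with $T$.

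**Remark 3:** Lipschitz regularization thus has an exact threshold. Consider the class of scalar tanh oscillators of fixed, sufficiently large size, with damping $c$, weights bounded by a sufficiently large power of $T$, and $|\partial_x\Gamma|\le L$. If $L\le c^2/4$, a polylogarithmic number of samples makes $\mathcal E_N/T$ small. If $L>c^2/4$ is fixed, Lemma 9(b) shows that every learning rule needs $\Omega(T)$ samples in the worst case to make $\ell/T$ small.

### 4.2. Case 2

Let $\sigma$ now be the ReLU, and consider
$$
\Gamma_\theta(x,u)=L[\sigma(x+1)-\sigma(x-1)-1]+\sigma(u-\theta)-\sigma(-u-\theta),\qquad0\le\theta\le1.\tag{12}
$$
The force is bounded and the tangent stiffness is nonpositive. Hence Eq. (9) holds with $\omega=0$ wherever the derivative exists.

**Theorem 3:** *For all $c,L>0$, there is $C_{c,L}$ such that family (12) shatters at least $T/C_{c,L}$ inputs with margin $1$ whenever $T\ge2C_{c,L}$.*

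By Lemma 9, neither strong damping nor a small Lipschitz constant in $x$ removes the order $T^{3/2}/\sqrt N$ for ReLU oscillators. Assumption 1 therefore cannot be replaced by Lipschitz continuity.

## 5. Conclusions

For analytic neural oscillators of fixed size with acyclic coupling, the worst-case estimation error is governed by the number of damped cycles. The factor $\sqrt T$ in the known bound becomes $\sqrt{1+\omega T}$ up to logarithms, and critical damping separates polylogarithmic from linear sample requirements. Exponential instability alone does not force the linear requirement. It can do so in combination with either oscillation or the kinks of the ReLU.

The logarithmic powers and the dependence on network size are not claimed to be optimal. Mutual coupling with several unstable modes is not covered by either corollary. The lower bounds use specially chosen input laws, and optimization is not addressed.

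## Appendix A. Proofs for Lemmas and Theorems in Section 3

### A.1. Proof of Lemma 3

Use the coordinates $S(t)$ for all blocks. The first two state derivatives of the vector field are bounded by $\mathrm{poly}$ on the real state space. The field is also holomorphic and bounded by $\mathrm{poly}$ on a complex $1/\mathrm{poly}$-neighborhood of the box with state coordinates in $[-R-2,R+2]$ and parameters in $[-Q,Q]$. For a sufficiently small step $h=T/(mM)=1/\mathrm{poly}$, Picard iteration gives the same properties for the step map on a smaller such neighborhood.

(a) The difference of two block solutions, driven by the same earlier layers, solves a linear ODE. Its matrix is the average of $\mathbf J$ along the segment joining the solutions. This average satisfies Eq. (2) with the averaged rate $\bar a$.

Let $A$ be the transition matrix over one step. For small $h$, the transition matrices stay within $1/2$ of $I$, and $\alpha=\exp(-\int\bar a)\ge1/2$. Integrating Eq. (2) gives
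$$\alpha^{-2}V(Av)-V(v)\ge h|v|^2/(4Q).$$
This is Eq. (3) with $\gamma=h/(16Q)$. The bound on second derivatives also gives $\|A_i(z,z')-Df_i(z')\|\le\mathrm{poly}\,|z-z'|$.

(b) Let $d=\mathrm{poly}$ be the dimension of the box. The tensor Chebyshev coefficients of the step map of total degree $j$ are at most $2^d\,\mathrm{poly}\,\rho^{-j}$, where $\rho=1+1/\mathrm{poly}$. On the product of Bernstein ellipses with parameter $\rho^{1/3}$, the terms of degree above $n$ sum to at most
$$2^d\,\mathrm{poly}\,\rho^{-n/3}(1-\rho^{-1/3})^{-d}.$$
With Cauchy's estimate, degree $\mathrm{poly}\cdot\ln(1/\eta)$ therefore approximates the map and its first derivatives within $\eta/2$ on a $1/\mathrm{poly}$-neighborhood of the box.

Take the components of the block and set to zero the states of all other blocks in the same or later layers. For $\theta\in\Theta$, the exact map does not depend on them. Cauchy's estimates for the exact map control both the substitution error and $Df_i(\zeta)-Df_i(z')$. This proves Eq. (4). ∎

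### A.2. Proof of Lemma 4

Eq. (3) and $e_{i+1}\le2e_i$ give $V(E_i)\ge\gamma e_i^2/4$ by induction. Hence
$$e_j^2\ge V(E_j)\ge(g_j/g_i)^2\gamma e_i^2/4.$$
Also $|\xi(E_i)|\ge e_i/\sqrt2$. The sign of $\xi(E_i)$ cannot change, because $|E_{i+1}-E_i|\le e_i/2$.

For a solution $v_i\in H_i$, one has $-V(v_l)=|v_l|^2$ and
$$-\alpha_i^2V(v_i)\ge-V(v_{i+1})+\gamma|v_i|^2.$$
Backward induction gives $\gamma|v_j|^2\le-V(v_j)\le(g_j/g_i)^2|v_i|^2$. In particular, the hyperplane $H_i$ does not contain $E_i$.

For any $v$ and $w=\pi_iv$,
$$0\ge V(v-w)\ge\gamma|w|^2/4-2|v||w|-|v|^2,$$
so $|w|\le12|v|/\gamma$. Finally, $\mathbf e-\pi_i\mathbf e$ lies in $\{V\le0\}$, whose distance from $\mathbf e$ is $1/\sqrt2$. ∎

### A.3. Proof of Lemma 5

Consider first $\delta_{i+1}=A_i\delta_i+\rho_{i+1}$, with $\rho_s$ in place of $\lambda v_s$ in the boundary conditions. The forward solution is $\delta_j=\sum_{i\le j}A_{j,i}\rho_i$. The mixed solution is
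$$
\delta_j=\sum_{i\le j}A_{j,i}(I-\pi_i)\rho_i-\sum_{i>j}A_{j,i}\pi_i\rho_i.\tag{A.1}
$$
Both systems are square and solvable for all data, so the solutions are unique. Denote either solution operator by $\mathcal G$.

Use the norm $\max_i|\delta_i|/w_i$. In the forward case, restrict it to sequences vanishing before $k$. For $i\le j$, Lemma 4 gives $\|A_{j,i}\|\le2\kappa^3e_j/e_i$, so the forward operator has norm at most $G$. The mixed weights satisfy
$$\kappa^{-1}g_j/g_i\le w_j/w_i\le\kappa e_j/e_i\qquad(i\le j).$$
Each term of Eq. (A.1) is therefore at most $\kappa^3w_j|\rho_i|/w_i$, and again $\|\mathcal G\|\le G$.

Put $\mathcal R(\delta)_s=0$ and $\mathcal R(\delta)_{i+1}=\tilde f_i(p_i+\delta_i)-\tilde f_i(p_i)-A_i\delta_i$. Since $w_i\le2w_{i+1}$, this map is $1/(2G)$-Lipschitz on the complex ball of radius $4G|v|$. For $|\lambda|\le2$, the map
$$\delta\mapsto\mathcal G\big[\lambda(v_i)_i+\mathcal R(\delta)\big]$$
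is thus a contraction of that ball. Its fixed point solves Eq. (5) and is holomorphic in $\lambda$. The same derivative bound shows that the mixed Jacobian is nonsingular. The forward Jacobian is unit triangular.

By Cauchy's estimate, the $j$th Taylor coefficient of $\delta_i$ is at most $\varrho_i2^{-j}$. The truncated sum therefore has norm at most $\varrho_i$ and error at most $\eta/3$. Since $\|D\tilde f_i\|\le2$ on the ball, the residual error is at most $\eta$. The boundary conditions are linear, so truncation preserves them. ∎

### A.4. Proof of Lemma 6

For the first correction, use $A_i(z_i,p_i^R)$ on $[k,l]$. Here $|v|\le2\varepsilon$ and $w_i\le1$, so Eqs. (4) and (6) verify the hypotheses of Lemma 5. Thus $\mathbf p'$ is an $(\eta'+\eta)$-orbit within $\varepsilon'=\mathrm{poly}\cdot\varepsilon$ of the actual response, and $\psi(p_k')=\psi(p_k^L)$.

Now use $A_i=A_i(z_i,p_i)$ on $[s,l]$. The differences $\delta_i^L=p_i^L-z_i$ and $\delta_i^R=p_i'-z_i$ satisfy the linear recurrence up to errors $\eta'+2\eta$. Since $\|A_i^{\pm1}\|\le2$, Eq. (6) gives $|A_{i,k}\delta_k^L|\le2\varepsilon'$ for $i\le k$ and $|A_{i,k}\delta_k^R|\le2\varepsilon'$ for $i\ge k$. The projections commute with the transition matrices, so
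$$
\frac{e_i}{e_k}|\pi_k\delta_k^L|\le2\kappa\varepsilon'\quad(i\le k),\qquad
\frac{e_i}{e_k}|\pi_k\delta_k^R|\le2\kappa\varepsilon'\quad(i\ge k).\tag{A.2}
$$
Moreover, $\chi\mathbf e=\delta_k^R-\delta_k^L$ implies
$$|\chi|\le4\max\big(|\pi_k\delta_k^L|,|\pi_k\delta_k^R|\big).$$

If the maximum is attained on the right, Eq. (A.2) gives $|\chi|w_i\le8\kappa\varepsilon'$ for the forward weights. If it is attained on the left, the same bound holds for the mixed weights, because $g_i/g_k\le1$ for $i\ge k$. In either case Eq. (4) permits the use of Lemma 5. The correction removes the jump and moves the sequence by at most $\mathrm{poly}\cdot\varepsilon$.

For the last assertion, only a maximum on the left needs attention. Then $|\chi|\le4\kappa2^{-M}\varepsilon$ and $e_i/e_k\le2^M$, so the forward weights satisfy the required bound as well. ∎

### A.5. Proof of Lemma 7

For the two sequences $\mathbf p,\mathbf p'$, use the matrices $A_i(p_i,p_i')$. By Eq. (6), $\delta_i=A_{i,s}(p_s-p_s')$ is within $\varepsilon$ of $p_i-p_i'$. Write $\delta_i=\beta E_i+v_i$ with $v_i\in H_i$.

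Since $\psi(v_s)=\psi(\delta_s)$ and $V(v_s)\le0$, Lemma 4 gives $|v_i|\le\sqrt2\kappa|\psi(\delta_s)|\le\mathrm{poly}\cdot\varepsilon$. Then
$$\frac{|\beta|}2\sum_ie_i\le\Big|\sum_i\xi(\delta_i)\Big|+\sum_i|v_i|\le\mathrm{poly}\cdot\varepsilon.$$
Both parts of $\delta_i$ are therefore bounded as required. ∎

### A.6. Proof of Lemma 8

Put $\varepsilon_j=(2P_1)^{j-J-1}$ for $0\le j\le J$. Then $\ln(1/\varepsilon_0)\le C\ln^2Q$. Layer $\nu$ uses the tolerance $\eta=2^{-(\Lambda+1-\nu)n_0}$, where $n_0=\mathrm{poly}$ is sufficiently large. In particular, Eq. (6) holds in all uses below.

The layers are treated in order. All inputs, blocks, and windows of a layer are treated simultaneously. Inductively, on each current part of $\Theta$, the grid states of the earlier layers are approximated within $\eta/P$ by fixed rational functions of $\theta$. These define $\tilde f_i$.

*Step 1: Lists within a window.* For each part and each dyadic interval of $2^j$ steps, a list of rational sequences is constructed. For every $\theta$ in the part, all members are $2j\eta$-orbits, and at least one is within $\varepsilon_j$ of the actual response. The list has at most
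$$U=(\mathrm{poly}/\varepsilon_0)^{2b}$$
members.

For $j=0$, take the pairs $(\zeta,\tilde f_i(\zeta))$, where $\zeta$ ranges over an $\varepsilon_0/4$-net of the ball of radius $R$.

For $j\ge1$, form both candidates of Lemma 6 from every pair of members of the lists of the two halves. A candidate *passes* if it is defined, is bounded by $R+1$, and is a $2j\eta$-orbit. Refine the partition according to which candidates pass and which cube of mesh $\varepsilon_0$ contains each passing signature. After denominators are cleared, these are sign conditions on at most $\mathrm{poly}\cdot U^2/\varepsilon_0$ polynomials per part.

On each new part, keep the first passing candidate in each cube. At most $U$ remain. Lemma 6 supplies a passing candidate within $P_1\varepsilon_{j-1}$ of the actual response. By Lemma 7, a retained one is within $P_1\varepsilon_{j-1}+P_1\varepsilon_0\le\varepsilon_j$.

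*Step 2: Joining the windows.* For each of the at most $U^m$ choices of one member per window, process the windows in order using the forward candidate of Lemma 6. The left sequence is a single point. It is zero in the first window, and afterwards it is the previous endpoint expressed in the new coordinates. Use the same passing test on every window, with residual bound $(2J+2)\eta$.

Each step or coordinate change multiplies errors by at most $\mathrm{poly}$. A candidate that passes on the first several windows therefore has error at most $2^{\mathrm{poly}}\eta$ there, with an exponent independent of $n_0$. For large $n_0$, this is below $2^{-M}\varepsilon_J$. The last assertion of Lemma 6 then shows, window by window, that some candidate passes everywhere.

Refine the partition by these $\mathrm{poly}\cdot U^m$ tests and keep the first passing candidate. For large $n_0$, its error meets the requirement of the next layer. In every layer it is also below $\varepsilon/\mathrm{poly}$.

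*Step 3: Degrees.* Measure the degree of a rational sequence using a common denominator. Suppose that the data of a correction, including the states of the earlier layers, have degree at most $D\ge1$. Clearing denominators turns Eq. (5) into a system in $d=\mathrm{poly}$ unknowns whose coefficients are polynomials in $\theta$ of degree at most $D'=\mathrm{poly}\cdot D$. Let $\Delta$ be its Jacobian determinant at zero.

The $j$th Taylor coefficient, multiplied by $\Delta^{2j-1}$, is a polynomial of degree at most $(2j-1)dD'$. This follows by induction from Cramer's rule. Indeed, a product of $i\ge2$ earlier coefficients with total order $j$ has denominator $\Delta^{2j-i}$, and solving the linear system adds one factor $\Delta$.

The Taylor order is $\mathrm{poly}$, so each correction multiplies degrees by $\mathrm{poly}$. A layer uses at most $2J+2m$ successive corrections. All degrees are thus bounded by a number $D_*$ with
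$$\ln D_*\le C\Lambda(m+\ln Q)\ln Q.$$

*Step 4: Counting.* Finally, refine the partition by rounding all approximate grid states to mesh $\varepsilon/\mathrm{poly}$. This takes $\mathrm{poly}/\varepsilon$ tests. Grönwall's inequality over one step extends the required accuracy to all times. Applying Lemma 1 to every refinement gives
$$\ln\mathcal N\le CW\big[\Lambda J(\ln D_*+\ln U)+\Lambda m\ln U+\ln(1/\varepsilon)\big].$$
Since $J\le C\ln Q$ and $\ln U\le Cb\ln^2Q$, Eq. (7) follows. ∎

### A.7. Proof of Theorem 1

On the ranges in Assumption 2, $\Pi$ is $Q^{Ch_\Pi}$-Lipschitz in $\mathbf x$ and in its own parameters. Apply Lemma 8 with $\varepsilon=Q^{-C'h_\Pi}$, enlarging its size bound to a fixed power of $Q$. Also partition the parameters of $\Pi$ into cubes of side $\varepsilon$.

For large $C'$, each output component varies by at most $1/N$ on every resulting part. Each training loss then varies by at most $2TqB_{\rm loss}/N$. The readout contributes $CWh_\Pi\ln Q$ to the logarithm of the number of parts. Lemma 2 with $B=TqB_{\rm loss}^2$ proves Eq. (8). ∎

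### A.8. Proof of Corollary 1

Fix an oscillator and write $c=c_j$. Its variational equation is $v''+c_tv'+k_tv=0$, where $c_t\ge c$ and $k_t\le c^2/4+\omega^2$. Let $\Delta=T/m$, so that $\omega\le1/(4\Delta)$. With $t\in[0,\Delta]$ measured from the start of a window, put
$$\beta(t)=\frac c2+\frac t{2\Delta^2},\qquad w=v'+\beta v,\qquad\xi=\frac{v+w}2,\qquad\psi=\frac{v-w}2.$$
Then $V=vw$, and
$$V'+c_tV=w^2+(\beta'+c_t\beta-\beta^2-k_t)v^2.$$
The coefficient of $v^2$ is at least
$$\beta'-(\beta-c/2)^2-\omega^2\ge1/(8\Delta^2).$$
Hence Eq. (2) holds with $a=c_t/2$, after $Q$ is replaced by a fixed power of itself. ∎

### A.9. Proof of Corollary 2

Put
$$L'=L+\frac1{8Q},\qquad k_*=k_1+L',\qquad c'=\sqrt{c^2-4k_*},\qquad a=\frac{c-c'}2.$$
Then $a\ge0$ and $c'^2-2L'\ge1/(4Q)$. Multiply a variation of $\mathbf x$ by $e^{at}$ and let $v_j$ be its modal coordinates. They satisfy
$$v_j''+c'v_j'+d_jv_j=g_j,\qquad d_j=k_j-k_*,\qquad|g|\le L|v|.$$
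Here $d_1=-L'$ and $d_j\ge L'$ for $j\ge2$. Set $\nu_1=-L'$, $\nu_j=L'$ for $j\ge2$, and
$$U_j=-(c'v_j'^2+2\nu_jv_jv_j'+c'd_jv_j^2).$$
Expansion gives
$$U_j'+g_j^2=[v_j''+(d_j-\nu_j)v_j]^2+(c'^2-2\nu_j)v_j'^2+[L'^2+2\nu_j(d_j-\nu_j)]v_j^2.$$
Summing yields $(\sum_jU_j)'\ge(|v|^2+|v'|^2)/(64Q^2)$.

The determinant of $U_j$ is $c'^2d_j-L'^2$. It is at most $-L'^2$ for $j=1$ and at least $L'^2$ otherwise. Thus $\sum_jU_j$ has exactly one positive direction, and the moduli of its eigenvalues lie between $1/\mathrm{poly}$ and $\mathrm{poly}$. It equals $e^{2at}V$ after a constant change of the original coordinates. This gives Eq. (2), again with a fixed power of $Q$. ∎

## Appendix B. Proofs for the Lemma and Theorems in Section 4

### B.1. Proof of Lemma 9

Let $\rho(t)=\max(0,2t/T-1)$, and let $\Pi$ clip $x/\gamma_0$ to $[-\rho(t),\rho(t)]$. This is a ReLU MLP of fixed size. A parameter realizing $\mathbf s$ outputs exactly $s_j\rho$ under $u_j$, and $\int_0^T\rho^2=T/6$.

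(a) Take $\mu$ uniform on the inputs, and take the target with all signs positive. The losses include $2T/3$ times the indicator of any subset of inputs. Hence $\mathcal E_N$ is at least $2T/3$ times the total variation distance between $\mu$ and its empirical law.

If $N<n$, the expected unobserved mass is at least $1/4$. If $N\ge n$, each centered binomial count $X$ has variance $s^2\ge N/(2n)$ and fourth moment at most $5s^4$. Hölder's inequality gives $\mathbb E|X|\ge s/\sqrt5$. Summing over the inputs proves (a).

(b) Give mass $1/(n+N)$ to each of $u_2,\dots,u_n$ and the remainder to $u_1$. Choose the target signs independently and uniformly. Each $u_j$ with $j\ge2$ is unobserved with probability at least $1/e$. Its sign is then independent of the data, so any prediction has expected loss at least $T/6$ on it. The average risk is at least $T(n-1)/[6e(n+N)]$. ∎

### B.2. Proof of Theorem 2

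Constants in this proof depend only on $c$, and $\beta_0$ is chosen last. The construction is a topological horseshoe (cf. Kennedy and Yorke, 2001).

*Step 1: An ideal force.* Let $\Gamma^*(x,u)$ equal $k\tanh x$, $kx$, and $-Lx$ at $u=0$, $1$, and $-1$, respectively, and zero at all other $u$. Note that
$$D_\beta(x,v)=\frac12\int_0^x[\operatorname{sech}^2(\beta s+v)+\operatorname{sech}^2(\beta s-v)]\,ds.$$
For $|x|\le\beta^{-1/2}$, this gives $|\Gamma_0-\Gamma^*|\le C\beta|x|$, unless $0<\operatorname{dist}(u,\{-1,0,1\})<2\beta^{1/2}$. In the exceptional range the bound is $C|x|$.

Suppose that an input of duration at most $C/\omega$ rests at these three levels and makes a bounded number of unit-speed moves between them. Then, for $|x|\le\beta^{-1/2}$,
$$|\Gamma_0-\Gamma^*|\le\epsilon(t)|x|,\qquad\int\epsilon\,dt\le C\beta^{1/2}/\omega.\tag{B.1}$$

Let $A_0,A_+,A_-$ be the system matrices for the forces $0,kx,-Lx$. The eigenvalues of $A_+$ are $\lambda>0>\lambda_-$, and $\lambda^2<k$. Write the state as $z=\xi(1,\lambda)+\psi(1,\lambda_-)$. The eigenvalues of $A_-$ are $-c/2\pm i\omega$, and
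$$\|e^{tA_-}\|\le C\omega^{-1}e^{-ct/2}\qquad(t\in\mathbb R).\tag{B.2}$$

*Step 2: The ideal horseshoe.* In one period, the input moves from $1$ to $0$ and waits for time $1$, moves to $-1$ and waits for $\tau_1$, and returns to $1$ and waits for $\tau_2$. The ideal period map is
$$e^{\tau_2A_+}B\circ\varphi,\qquad B=e^{2A_0}e^{\tau_1A_-}e^{A_0},$$
where $\varphi$ is the odd map given by the first two time units.

As $s\to0$ and $s\to\infty$, the vector $\varphi(s(1,\lambda))/s$ tends to $e^{A_+}e^{A_0}(1,\lambda)$ and $e^{2A_0}(1,\lambda)$, respectively. These limits are linearly independent. Indeed, during the second time unit their slopes $y=x'/x$ start from the same positive value and obey $y'=k-cy-y^2$ and $y'=-cy-y^2$.

Hence there are $0<\xi_1<\xi_2$, $\nu>0$, and a linear functional $\chi$, all depending only on $c$, with the following properties. On the rectangle
$$R_+=\{\xi_1\le\xi\le\xi_2,\ |\psi|\le\nu\},$$
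one has $x>0$ and $x'^2<kx^2$. Moreover, $\chi\circ\varphi$ is negative on the side $\xi=\xi_1$ and positive on the side $\xi=\xi_2$. Put $R_-=-R_+$.

Over a range of $\tau_1$ of length $2\pi/\omega$, the functional $\xi\circ B$ takes every direction. Choose $\tau_1\in[C_1/\omega,(C_1+2\pi)/\omega]$ so that it is a positive multiple of $\chi$. With $\varrho=e^{-c\tau_1/2}$, Eq. (B.2) gives
$$\|B\|\le C\varrho/\omega,\qquad\|\xi\circ B\|\ge\varrho\omega/C.$$
Define $\tau_2$ by $\varrho e^{\lambda\tau_2}=C_2/\omega$. For large $C_1,C_2$, the ideal period map sends $R_\pm$ into $|\psi|\le\nu/2$. It sends the two sides of each rectangle into $\xi\le-2\xi_2$ and $\xi\ge2\xi_2$, one into each. The period $\tau$ is at most $C/\omega$.

*Step 3: The actual period map.* Take $\theta=0$ and start in $R_\pm$. The error after two time units is at most $C\beta^{1/2}$. Afterwards the ideal system is linear.

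Let $w(t)$ start at $1$, decay at rate $c/2$ during $\tau_1$, grow at rate $\lambda$ during $\tau_2$, and be constant otherwise. Then $w\le C/\omega$, and the ideal transition matrix from $t'$ to $t$ has norm at most $C\omega^{-1}w(t)/w(t')$. Variation of constants, Eq. (B.1), and Grönwall's inequality give
$$|z(t)|\le Cw(t)/\omega\le C\omega^{-2}<\beta^{-1/2}.$$
By continuity, Eq. (B.1) thus applies throughout. The deviation from the ideal trajectory is at most
$$Cw(t)\beta^{1/2}\omega^{-3}\le C\beta^{1/2}\omega^{-4}=C\beta_0^{1/2}.$$

Since the force is globally $L$-Lipschitz in $x$, a bias changes the period map by at most $|\theta|e^{C/\omega}$. Take $\theta_0=e^{-C_3/\omega}$ with $C_3$ large, and take $\beta_0$ small. For all $|\theta|\le\theta_0$, the actual period map then sends $R_\pm$ into $|\psi|<\nu$. It sends each side into $\xi<-\xi_2$ or $\xi>\xi_2$, with the same sign as the ideal map.

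*Step 4: All sign vectors occur.* First hold $u=1$ for a time $\tau_0$. The ideal response from rest with bias $\theta$ has
$$\xi=\frac{\theta(e^{\lambda t}-1)}{\lambda(\lambda-\lambda_-)},\qquad|\psi|\le C|\theta|.$$
Choose $\tau_0\le C/\omega$ so that $\xi(\tau_0)=2\xi_2$ at $\theta=\theta_0$. Variation of constants with the bounded weight $\theta_0e^{\lambda t}$ shows that the actual response differs by at most $C\beta\tau_0$.

As $\theta$ runs through $[-\theta_0,\theta_0]$, the state at time $\tau_0$ therefore traces a curve in $|\psi|<\nu$ joining $\xi<-\xi_2$ to $\xi>\xi_2$. For either sign, such a curve has a subarc in $R_\pm$ joining its two sides. By Step 3, the corresponding parameter interval gives another such curve one period later. By induction, for every $\mathbf s$ some $\theta$ places the state in $R_{s_j}$ at time $\tau_0+(j-1)\tau$, for all $j\le n$.

*Step 5: The sign persists.* Let $u_j$ consist of the initial wait, then $j-1$ periods, and then the constant $1$. During the last phase, the energy
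$$H=\tfrac12x'^2-\int_0^x\Gamma_\theta(s,1)\,ds$$
does not increase. On $R_\pm$ it is within $C(\beta+\theta_0)$ of $(x'^2-kx^2)/2$, so it is at most $-1/C$. Since $H\ge-Lx^2/2-|x|$, the position keeps its sign and stays at least $1/C$ from zero. Taking $n=\lfloor(T/2-\tau_0)/\tau\rfloor$ proves the shattering claim. Lemma 9 gives Eq. (11). ∎

### B.3. Proof of Theorem 3

Constants in this proof depend only on $c$ and $L$. Let $\lambda>0>\lambda_-$ be the roots of $\lambda^2+c\lambda=L$, and put $d_\theta(u)=\sigma(u-\theta)-\sigma(-u-\theta)$. While $|x|\le1$, the variables $\xi=x'-\lambda_-x$ and $\psi=x'-\lambda x$ satisfy
$$\xi'=\lambda\xi+d_\theta(u),\qquad\psi'=\lambda_-\psi+d_\theta(u).$$
In the time variable $s=(1-e^{-\lambda t})/\lambda$, this gives $e^{-\lambda t}\xi(t)=\int_0^{s(t)}d_\theta(u)\,ds$.

Fix a small $a>0$ with $8a\le s(1)$, and put
$$F_j(v)=\frac{\sin^3(\nu_jv)}{9\nu_j^2},\qquad\nu_j=2^j\pi/a.$$
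Then $|F_j''|\le1$, and $F_j,F_j'$ vanish at $0$ and $a$. Let $u_j$ rise from $0$ to $a$ with $ds/du=2+F_j''(u)$. Let it then move to $-a$ and back to $0$ with $|ds/du|=2$, and remain zero. This input is 1-Lipschitz in $t$ and vanishes for $t\ge1$.

Because $d_\theta$ is odd, the constant parts of $|ds/du|$ cancel. For $0\le\theta\le a$,
$$\int d_\theta(u_j)\,ds=\int_\theta^a(v-\theta)F_j''(v)\,dv=F_j(\theta).$$
For small $a$, one has $|x|<1$ on $[0,1]$ and $|\psi(1)|\le(\lambda-\lambda_-)/2$. From time $1$ until $|x|$ reaches $1$, it follows that
$$\left|x(t)-\frac{F_j(\theta)e^{\lambda t}}{\lambda-\lambda_-}\right|\le\frac12.\tag{B.3}$$

Let $\theta$ range over the midpoints of the $2^n$ equal subintervals of $[0,a]$. For $j\le n$, the sign of $F_j(\theta)$ records the $j$th binary digit of $\theta/a$, and $|F_j(\theta)|\ge32^{-n}/C$. All sign vectors therefore occur.

By Eq. (B.3), $x$ reaches $\operatorname{sign}F_j(\theta)$ by time $Cn$, with zero or outward velocity. Afterwards the force is the outward constant $\pm L$, so $x$ never returns to $(-1,1)$. Taking $n=\lfloor T/(2C)\rfloor$ completes the proof. ∎
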